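# Spectral-Norm Limits of Learning Partially Observed Linear Systems from Few Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fattahi showed that the Lasso learns the Markov parameters of a stable system with $p$ inputs and $m$ outputs from $N\ll p$ samples, with Frobenius error of order $\sqrt m(\log p/N)^{1/4}$. That work suggested that the bound can be strengthened in spectral norm. We determine how far. On the full class of systems, no estimator can improve it. For large $p$, no estimator that fits the outputs one at a time can improve it, even without process noise. However, if the process noise has bounded gain and $N\ge m\log p$, the minimax error is $(m\log p/N)^{1/4}$. Spectral accuracy $\delta$ thus costs $\Theta(m\log p/\delta^4)$ samples, against $\Theta(m^2\log p/\delta^4)$ for output-by-output methods. When the process noise is weak, minimizing the spectral norm of the residual attains the optimal rate. Otherwise a third scale appears: up to logarithms, $m^{3/2}/\delta^4$ samples suffice for a polynomial-size semidefinite program and are necessary for low-degree polynomial estimators.

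## 1 Introduction

Many uses of an identified model depend on its error in the worst direction. Perturbation bounds for the Ho–Kalman realization involve the spectral norm of the Hankel error [2], and robust control calls for the $\mathcal H_\infty$ error [3]. These norms have been studied extensively for least squares, which needs more samples than there are inputs.

Fattahi [1] removed that requirement. Stability bounds the $\ell_1$-norm of each row of the Markov matrix, so the Lasso can estimate each row from polylogarithmically many samples. The only spectral guarantee in [1] is inherited from the Frobenius norm, and it is $\sqrt m$ times the row error. The discussion after Corollary 1 of [1] expresses the belief that this can be strengthened. The belief is natural: if the errors of different rows pointed in unrelated directions, the spectral norm would be far below the Frobenius norm.

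**Contributions:** We show that the answer depends on the gain from the process noise to the outputs, and on whether the estimator pools outputs.

- We find the minimax spectral error as a function of this gain. At the largest gain, the bound of [1] is optimal. At bounded gain it improves by a factor $m^{1/4}$, and no more.
- We find the exact rate when each row of the estimate may use only $s$ outputs. The case $s=1$ rules out any improvement for the Lasso and all of its row-wise variants.
- We give convex programs that achieve the improvement, and a lower bound for polynomial estimators that is caused by the process noise.

**Paper organization:** Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 states the results, and Section 5 describes the systems behind the lower bounds. Section 6 lists what remains open. All proofs are in the appendix.

**Notation:** For a matrix $M$, $\|M\|_2$ and $\|M\|_F$ are the spectral and Frobenius norms, and $\|M\|_\infty$ is the largest $\ell_1$-norm of a row. The principal submatrix on an index set $S$ is $M_{SS}$. We write $\mathbf 1$ for the all-ones vector in $\mathbb R^m$, and $\vee,\wedge$ for maximum and minimum. The constants $c,c_0,c_1>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the stability parameters $C_{\rm sys}$ and $\rho$ below. The value of $c$ may change between occurrences.

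## 2 Related Works

**System identification:** Spectral-norm guarantees for least squares and its variants appear in [2, 4, 5]. Lower bounds are known for finite impulse responses [3] and for low-order systems [6]. Zhang, Talebi and Li [7] show that a linear dependence on the number of outputs is unavoidable. These works do not treat systems of arbitrary order with $N\ll p$. To our knowledge, the bound of [1] is the best published spectral guarantee in that regime.

**Sparse matrix estimation:** The rate $(\log p/N)^{1/4}$ for a single vector in an $\ell_1$-ball is classical [8, 9]. Our bound for unrestricted estimators applies the sparse-prior method of [8] to the average of the outputs. The closest matrix result is due to Klopp and Tsybakov [10], who show that estimating sparse rows separately is optimal in Frobenius-type norms. Entrywise thresholding is also optimal in spectral norm for sparse covariance matrices [11]. In our problem, every row-by-row method loses a power of $m$. The cause is a bias that cannot be removed cheaply, a phenomenon studied for vectors in [12]. Spectral rates under a shared sparse support are given in [13]; we assume no shared support.

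**Computation:** Regression with a spectral-norm loss is studied algorithmically in [14]. Our semidefinite programs combine the Dantzig selector [15], the dual certificate for sparse eigenvalues [16], and the idea of checking only small submatrices [17]. The resulting tradeoff and our moment calculation follow the pattern of [18]. Our second hard family is a sparse canonical correlation model, and computational barriers for such models are studied in [19, 20, 21].

## 3 Problem Statement

We observe one trajectory of
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,\qquad x_0=0. \tag{1}$$
The vectors $u_t\sim\mathcal N(0,I_p)$, $w_t\sim\mathcal N(0,\sigma_w^2I_n)$ and $v_t\sim\mathcal N(0,I_m)$ are all independent. Fix $C_{\rm sys}\ge1$ and $\rho\in(0,1)$. Let $\mathcal S$ consist of the systems of any order $n$ with $\sigma_w\le1$ and
$$\|A^\tau\|_\infty\le C_{\rm sys}\rho^\tau\quad(\tau\ge0),\qquad \|B\|_\infty\vee\|C\|_\infty\vee\|D\|_\infty\le C_{\rm sys}. \tag{2}$$

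This is the stability condition of [1]. It is written there with $\|\cdot\|_1$, but the proofs use it to bound row sums. Column sums alone would admit $m=1$ and any $D\in\{\pm1\}^{1\times p}$, which cannot be learned when $N\ll p$.

Let $\mathcal S(\omega)$ be the set of systems in $\mathcal S$ whose *disturbance gain* satisfies
$$\sigma_w\sum_{\tau\ge0}\|CA^\tau\|_2\le\omega .$$
By (2), the gain is always $\lesssim\sqrt m$. It is $\lesssim1$ if, for example, (2) also holds for column sums.

Throughout, we assume
$$p\ge3,\qquad \log p\le N\le p,\qquad T=1+\left\lceil\frac{2\log p}{\log(1/\rho)}\right\rceil .$$
The data are $(u_t,y_t)$ for $0\le t<\bar N$, where $\bar N=N+T-1\asymp N$. The target is the Markov matrix
$$G=[G_0\ \cdots\ G_{T-1}],\qquad G_0=D,\quad G_\tau=CA^{\tau-1}B\quad(\tau\ge1).$$
Let $Y$ and $U_\tau$ have rows $y_t^\top$ and $u_{t-\tau}^\top$ for $T-1\le t<\bar N$, and put $U=[U_0\ \cdots\ U_{T-1}]$. The estimator of [1] is
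$$\widehat G_{\rm Lasso}\in\arg\min_X\ \frac1{2N}\|Y-UX^\top\|_F^2+\lambda\sum_{i,j}|X_{ij}|.$$

**Theorem 1 (Fattahi [1], informal).** *For $N\gtrsim\log^2(Tp)$ and a suitable $\lambda$, with high probability,*
$$\|\widehat G_{\rm Lasso}-G\|_2\le\|\widehat G_{\rm Lasso}-G\|_F\lesssim\sqrt m\left(\frac{\log(Tpn)}N\right)^{1/4}.$$

**Question:** *How far can this spectral-norm bound be improved, and by which estimators?*

## 4 Main Results

Define
$$\mathcal E_1=\left(\frac{(1+\omega^2)\,m\log p}{N}\right)^{1/4},\qquad \mathcal E_2=\left(\frac{m\log p}N\right)^{1/2}.$$

**Theorem 2 (Minimax rate).**

*(a) Let $\omega\le\sqrt m$ and $p\ge mN/(1+\omega^2)$. For every estimator $\widehat G$, there is a system in $\mathcal S(\omega)$ with $n=1$ for which $\|\widehat G-G\|_2\gtrsim\mathcal E_1$ with probability at least $1-cp^{-1/8}$.*

*(b) For every $\omega\ge0$, there is an estimator such that, for every system in $\mathcal S(\omega)$, $\|\widehat G-G\|_2\lesssim\mathcal E_1\vee\mathcal E_2$ with probability at least $1-cp^{-2}$.*

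The two bounds match when $N\ge m\log p/(1+\omega^2)$. This covers every case with $\mathcal E_1\le1$, and every case with $\omega=\sqrt m$.

Call an estimator *$s$-local* if each of its rows is computed from the inputs and a fixed set of at most $s$ outputs. The set may differ from row to row, and randomization is allowed. The Lasso is $1$-local.

**Theorem 3 (Local estimators).** *Let $1\le s\le m$, $N\ge s\log p$ and $p\ge m^2sN$. For every $s$-local estimator, there is a system in $\mathcal S(0)$ with $n=1$ for which*
$$\|\widehat G-G\|_2\gtrsim\left(\frac{m^2\log p}{sN}\right)^{1/4}$$
*with probability at least $1-cp^{-1/8}$. Some $s$-local estimator attains this rate for every system in $\mathcal S(1)$, with probability at least $1-c/p$.*

We next describe the estimators. With $R=C_{\rm sys}^3/\rho$, condition (2) places $G$ in the polytope
$$\mathcal G=\{X=[X_0\ \cdots\ X_{T-1}]:\ \|X_\tau\|_\infty\le R\rho^\tau\text{ for all }\tau\}.$$
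The first estimator measures the residual in spectral norm:
$$\widetilde G\in\arg\min_{X\in\mathcal G}\ \|Y-UX^\top\|_2. \tag{3}$$

The second constrains the correlations $Z_\tau(X)=\frac1N(Y-UX^\top)^\top U_\tau$. Put
$$\nu=1+\omega+\sqrt{m/N},\qquad d_*=2\vee\left\lfloor\frac m{\nu^2\log p}\right\rfloor\le p .$$
For an integer *level* $2\le d\le d_*$ and a large constant $c_0$, set
$$\Lambda=\frac{c_0}N\left(\nu\sqrt{md\log p}+\nu^2d\log p\right).$$
Call $X\in\mathcal G$ *feasible* if there are symmetric $p\times p$ matrices $W_0,\dots,W_{T-1}$ with
$$Z_\tau(X)^\top Z_\tau(X)\preceq\frac{c_0m}NI+W_\tau,\qquad \|(W_\tau)_{SS}\|_2\le\Lambda\quad\text{whenever }|S|=d. \tag{4}$$
Let $\widehat G^{(d)}$ be any feasible matrix, or zero if there is none. By Schur complements, (3) and (4) are semidefinite programs, of sizes $\mathrm{poly}(m,p)$ and $\mathrm{poly}(m,p^d)$.

**Theorem 4 (Convex programs).** *For every system in $\mathcal S(\omega)$, each of the following holds with probability at least $1-cp^{-2}$:*

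*(a) $\|\widetilde G-G\|_2\lesssim\mathcal E_1\vee\mathcal E_2\vee\omega$.*

*(b) $\|\widehat G^{(d)}-G\|_2\lesssim\mathcal E_1\vee\mathcal E_2\vee\mathcal E_3(d)$, where*
$$\mathcal E_3(d)=\left(\frac{\nu\,m^{3/2}}N\sqrt{\frac{\log p}d}\right)^{1/4}.$$

Thus polynomial-size programs achieve the bound of Theorem 2(b) up to the extra term $\omega\wedge\mathcal E_3(2)$. For bounded gain and up to logarithms, low-degree polynomials cannot avoid this term.

**Theorem 5 (Polynomial estimators).** *There is a constant $c_1$ for which the following holds. Suppose that*
$$0<\delta\le\omega\wedge\tfrac12,\qquad 1\le d\le N\le\frac{c_1m^{3/2}}{\sqrt d\,\delta^4},\qquad p\ge\frac{3m^3}{\delta^4}.$$

*(a) If the entries of $\widehat G$ are polynomials of degree at most $d$ in the data, then*
$$\sup_{\mathcal S(\omega)}\mathbb E\|\widehat G-G\|_2^2\ge\delta^2/4 .$$

*(b) The class $\mathcal S(\omega)$ contains a system with $G=0$ and a family of systems with $\|G\|_2=\delta$ that have the following property. Let $\mathbb P_0$ be the law of the data under the first, and $\mathbb P_1$ the uniform mixture over the family. Then every polynomial $f$ of degree at most $d$ satisfies $|\mathbb E_1f-\mathbb E_0f|\le2\sqrt{\mathrm{Var}_0f}$.*

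The results transfer to the norms used in realization and control. Extend an estimate by $\widehat G_\tau=0$ for $\tau\ge T$, and write $\Delta_\tau=G_\tau-\widehat G_\tau$.

**Corollary 1 (Hankel and $\mathcal H_\infty$ errors).** *For every $\widehat G$ and every $K\ge T$,*
$$\|\widehat G-G\|_2\le\big\|[\Delta_{i+j}]_{i,j=0}^{K-1}\big\|_2\le\sup_{|z|=1}\Big\|\sum_{\tau\ge0}\Delta_\tau z^\tau\Big\|_2 .$$
*If $\widehat G\in\mathcal G$, the right-hand side is $\lesssim\sqrt{\log N}\,\|\widehat G-G\|_2+\sqrt{m/N}$.*

We now discuss what these statements mean for Theorem 1.

**When no improvement is possible:** For $\omega=\sqrt m$, the condition on $p$ in Theorem 2(a) holds automatically, and $\mathcal E_1\asymp\sqrt m(\log p/N)^{1/4}$. So on the full class, the Frobenius bound is also the optimal spectral bound. Theorem 3 with $s=1$ shows that the Lasso suffers this error even when $\sigma_w=0$. The same is true of row-wise debiasing, refitting and nonconvex penalties.

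**The size of the improvement:** Suppose $\omega\lesssim1$. For $N\ge m\log p$, the factor $\sqrt m$ becomes $m^{1/4}$. For smaller $N$, the exponent of $\log p/N$ improves from $1/4$ to $1/2$.

To see where $m^{1/4}$ comes from, fix a unit vector $a$. The combined output $a^\top y_t$ has bounded noise and a coefficient vector of $\ell_1$-norm $\lesssim\sqrt m$, so its single-vector rate is $\mathcal E_1$. A union bound over all $a$ would replace $\log p$ by $m$ and erase the improvement. Theorem 2(b) shows that treating all directions at once costs only the additional term $\mathcal E_2$.

**Sample complexity:** Table 1 restates the results as sample sizes. They depend on the number of outputs as $m$, $m^{3/2}$ or $m^2$, according to the type of estimator.

| Estimator | Samples for spectral error $\delta$ | Source |
|---|---|---|
| Lasso | $O(m^2\log(Tpn)/\delta^4+\log^2(Tp))$ | [1] |
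| Best $s$-local estimator | $\Theta(m^2\log p/(s\delta^4))$ | Theorem 3 |
| Best estimator | $\Theta(m\log p/\delta^4)$ | Theorem 2 |
| Program (3), if $\omega\le c\delta$ | $O(m\log p/\delta^4)$ | Theorem 4(a) |
| Program (4) at level $d$ | $O\big((m^{3/2}\sqrt{\log p/d}+m\log p)/\delta^4\big)$ | Theorem 4(b) |
| Polynomials of degree $d\le N$, if $\omega\ge3\delta$ | $\Omega(m^{3/2}/(\sqrt d\,\delta^4))$ | Theorem 5 |

*Table 1. Here $\omega\le1$, $\delta\le1/6$, and $p$ exceeds a sufficiently large fixed power of $m/\delta$. The last row concerns root-mean-square error.*

**Scope of the computational bound:** Theorem 5 is an unconditional statement about polynomials. It is evidence, not proof, that every polynomial-time method needs about $m^{3/2}$ samples. Low-degree bounds do not imply computational hardness in general [22].

## 5 Hard Instances

**One state, many sensors.** Theorems 2(a) and 3 use the systems
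$$n=1,\quad A=0,\quad B=h\beta^\top,\quad C=\mathbf 1,\quad D=0,\quad\sigma_w=\omega/\sqrt m, \tag{5}$$
where $\beta\in\{0,1\}^p$ is sparse. An average of $s$ outputs sees the input through noise of variance $\omega^2/m+1/s$. We choose $h$ just too small for the support of $\beta$ to be found at this noise level. Every row of an $s$-local estimate then misses the same vector $h\beta$, so the row errors align.

**An input disguised as a disturbance.** Theorem 5 uses $n=m$, $A=0$, $B=0$ and $\sigma_w=1$. For unit vectors $a$ and $b$, it compares
$$\text{null: } C=\delta I,\ D=0;\qquad\quad\text{alternative: } C=\delta(I-aa^\top),\ D=\delta ab^\top. \tag{6}$$
The alternative replaces one direction of the disturbance by the input combination $b^\top u_t$. Without process noise, the direction $a$ would stand out in the output covariance, which is what (3) exploits. In (6), both systems have output covariance $(1+\delta^2)I$ for $t\ge1$.

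## 6 Conclusions and Future Directions

For large $p$, improving the spectral bound of [1] requires both a restriction on the disturbance gain and an estimator that pools outputs. At bounded gain, the best possible improvement is a factor $m^{1/4}$ in error, or a factor $m$ in samples.

Three points remain open. First, we do not have a reduction from a standard hard problem to (6). Second, suppose $\mathcal E_2>\mathcal E_1$, so that the error bound exceeds one. The elementary lower bound $\sqrt{m/N}$ for estimating one column of $D$ then matches Theorem 2(b) only up to $\sqrt{\log p}$. Third, our upper bounds assume Gaussian noise, whereas [1] allows sub-Gaussian noise, and we have not optimized the dependence on $C_{\rm sys}$ and $\rho$.

# Appendix

We use the following standard facts from [23]: Gaussian concentration, the Hanson–Wright inequality, net bounds, and norm and sample covariance bounds for Gaussian matrices. We also use Chevet's inequality in the form
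$$\mathbb E\|\Omega M^\top\|_2\le\sqrt N\|M\|_2+\|M\|_F,$$
where $\Omega$ is a standard Gaussian matrix with $N$ rows.

## A Proof of the Main Results

### A.1 Upper bounds

Unrolling (1) gives
$$Y=UG^\top+P,\qquad P=V+F+E .$$
The rows of $V$, $F$ and $E$ are the transposes of
$$v_t,\qquad\sum_{\tau=1}^tCA^{\tau-1}w_{t-\tau},\qquad\sum_{\tau=T}^tG_\tau u_{t-\tau},$$
respectively. The matrix $V$, the matrix $F$ and the pair $(U,E)$ are mutually independent. Split $\theta\in\mathbb R^{Tp}$ into blocks $\theta_\tau\in\mathbb R^p$, and let
$$\mathcal K=\{\theta:\|\theta_\tau\|_1\le\rho^\tau\text{ for all }\tau\}.$$
The next three statements are proved in Appendix B.

**Proposition 1 (Restricted singular value).** *With probability at least $1-2p^{-2}$, every $\theta\in\mathcal K$ satisfies*
$$\|\theta\|_2^2\le\frac2N\|U\theta\|_2^2+\frac{c\log p}N .$$

**Proposition 2 (Noise).** *Fix a level $d$. With probability at least $1-cp^{-2}$, the true matrix $G$ is feasible and*
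$$\big\|\tfrac1NP^\top P-I\big\|_2\lesssim\mathcal E_1^2+\mathcal E_2^2+\omega^2 .$$

**Lemma 1 (Certificate).** *If $X$ is feasible, then for all $\tau$ and all $\phi\in\mathbb R^p$,*
$$\|Z_\tau(X)\phi\|_2\lesssim\sqrt{m/N}\,\|\phi\|_2+\sqrt{\Lambda/d}\,\|\phi\|_1 .$$

*Proof of Theorem 4.* We work on the events of Propositions 1 and 2, taking $d=d_*$ for part (a).

*Step 1: comparison of rates.* Since $\nu^2\lesssim1+\omega^2+m/N$, we have $\nu^2m\log p/N\lesssim\mathcal E_1^4+\mathcal E_2^4$. Hence
$$m\Lambda/d\lesssim\mathcal E^4,\qquad\text{where }\mathcal E=\mathcal E_1\vee\mathcal E_2\vee\mathcal E_3(d).$$
Moreover, $d_*\ge m/(2\nu^2\log p)$, which gives
$$\mathcal E_3(d_*)^4\le\sqrt2\,\nu^2m\log p/N\lesssim\mathcal E_1^4+\mathcal E_2^4. \tag{7}$$

*Step 2: the worst direction.* Let $X$ be either estimator. Choose a unit vector $a$ such that $\theta=(G-X)^\top a$ has $\|\theta\|_2=\|G-X\|_2$. Since $\|a\|_1\le\sqrt m$ and $G,X\in\mathcal G$, we have $\|\theta_\tau\|_1\le2R\sqrt m\,\rho^\tau$. Proposition 1, applied to $\theta/(2R\sqrt m)$, gives
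$$\|\theta\|_2^2\lesssim\tfrac1N\|U\theta\|_2^2+\mathcal E_2^2. \tag{8}$$
Now use Lemma 1, the inequality $\sum_\tau\|\theta_\tau\|_2\le\sqrt T\|\theta\|_2$, and $T\lesssim\log p$. For every feasible $X'$, we obtain
$$\tfrac1N\big|a^\top(Y-UX'^\top)^\top U\theta\big|\le\sum_\tau\|Z_\tau(X')\theta_\tau\|_2\lesssim\mathcal E_2\|\theta\|_2+\mathcal E^2. \tag{9}$$

*Step 3: part (b).* Both $X$ and $G$ are feasible, and $(Y-UX^\top)a-(Y-UG^\top)a=U\theta$. Two applications of (9) give
$$\tfrac1N\|U\theta\|_2^2\lesssim\mathcal E_2\|\theta\|_2+\mathcal E^2 .$$
Together with (8), this yields $\|\theta\|_2\lesssim\mathcal E$.

*Step 4: part (a).* Optimality in (3) implies
$$\|Pa+U\theta\|_2=\|(Y-UX^\top)a\|_2\le\|P\|_2 .$$
Both $\|P\|_2^2$ and $\|Pa\|_2^2$ lie within $\|P^\top P-NI\|_2$ of $N$. Expanding the square therefore gives
$$\tfrac1N\|U\theta\|_2^2\le2\big\|\tfrac1NP^\top P-I\big\|_2+\tfrac2N|a^\top P^\top U\theta| .$$
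Bound the first term by Proposition 2, and the second by (9) with $X'=G$. By (7) and (8),
$$\|\theta\|_2^2\lesssim\mathcal E_2\|\theta\|_2+\mathcal E_1^2+\mathcal E_2^2+\omega^2,$$
which proves the claim. $\square$

*Proof of Theorem 2(b).* Apply Theorem 4(b) with $d=d_*$ and use (7). $\square$

*Proof of the upper bound in Theorem 3.* Split the outputs into at most $2m/s$ groups of size at most $s$. Each group defines a system with gain at most one. Since $N\ge s\log p$, Theorem 2(b) estimates its Markov matrix with squared error $\lesssim\sqrt{s\log p/N}$.

The squared spectral norm of a stack of matrices is at most the sum of their squared spectral norms. The total squared error is therefore $\lesssim m\sqrt{\log p/(sN)}$. The failure probability is at most $cm/p^2\le c/p$. $\square$

### A.2 Lower bounds in Theorems 2 and 3

For $0<\sigma\le\sqrt2$, put
$$h=\frac\sigma{24}\sqrt{\frac{\log p}{\bar N}},\qquad k=\frac1{2h}.$$
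Then $8\le k\lesssim\sqrt N/\sigma$.

**Lemma 2 (The support cannot be found).** *Suppose $k\le p/2$. Let $\beta$ have independent Bernoulli$(k/p)$ entries. For $0\le t<\bar N$, let $z_t=h\beta^\top u_t+\sigma g_t$, with independent standard Gaussians $g_t$. If $f\in\mathbb R^p$ is computed from $(u_t,z_t)_t$ and independent randomness, and $\|f\|_2\le1$, then*
$$\mathbb E|f^\top\beta|\le\sqrt2\,k\,p^{-3/8}.$$

The proof is in Appendix B.4.

*Proof of Theorem 2(a) and of the lower bound in Theorem 3.* Take $s=m$ for Theorem 2(a), and $\omega=0$ for Theorem 3. In both cases set $\sigma^2=\omega^2/m+1/s$. The assumptions on $p$ give
$$k\lesssim\sqrt p\quad\text{(Theorem 2)},\qquad mk\lesssim\sqrt p\quad\text{(Theorem 3)}. \tag{10}$$
The claims are vacuous for bounded $p$, so we may assume $k\le p/2$.

*Step 1: the prior.* Draw $\beta$ as in Lemma 2 and run the system (5). Let $\mathcal B$ be the event $k/2\le\|\beta\|_1\le2k$. By Chebyshev's inequality, $\mathbb P(\mathcal B)\ge1-4/k\ge1/2$.

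On $\mathcal B$ we have $\|B\|_\infty\le1$, so the system lies in $\mathcal S(\omega)$. Its only nonzero Markov parameter is $G_1=h\mathbf 1\beta^\top$, and
$$\|G\|_2=h\sqrt m\,\|\beta\|_2\ge\tfrac12\sqrt{mh}\asymp\left(\frac{m^2\sigma^2\log p}N\right)^{1/4}.$$
This is the claimed rate in both theorems. Define the success event
$$\mathcal X=\mathcal B\cap\{\|\widehat G-G\|_2\le\|G\|_2/2\}.$$
It suffices to show $\mathbb P(\mathcal X)\lesssim p^{-1/8}$, because some $\beta$ in $\mathcal B$ has conditional success probability at most $2\mathbb P(\mathcal X)$.

*Step 2: what $s$ outputs reveal.* We have $y_0=v_0$ and $y_{t+1}=\mathbf 1(h\beta^\top u_t+w_t)+v_{t+1}$. The average of any $s$ fixed coordinates of $y_{t+1}$ has the form of $z_t$ in Lemma 2. The deviations from these averages, and $y_0$, are independent of $(\beta,u,z)$. Lemma 2 therefore applies to any vector of norm at most one computed from the inputs and those $s$ outputs.

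*Step 3: success forces correlation.* Put $a=\mathbf 1/\sqrt m$. On $\mathcal X$,
$$a^\top\widehat G_1\beta\ge\tfrac12\|G\|_2\|\beta\|_2,\qquad\|\widehat G_1\|_2\le\tfrac32\|G\|_2. \tag{11}$$

For Theorem 2(a), let $f=\widehat G_1^\top a/\|\widehat G_1^\top a\|_2$, with the convention $0/0=0$. By (11), $f^\top\beta\ge\frac13\sqrt{k/2}$ on $\mathcal X$. Lemma 2 and Markov's inequality give $\mathbb P(\mathcal X)\le6\sqrt k\,p^{-3/8}$.

For Theorem 3, let $f_i$ be the $i$th row of $\widehat G_1$, normalized in the same way. Each row has norm at most $\|\widehat G_1\|_2$, so (11) gives $\sum_i|f_i^\top\beta|\ge\frac13\sqrt{mk/2}$ on $\mathcal X$. Applying Lemma 2 to each $f_i$ gives $\mathbb P(\mathcal X)\le6\sqrt{mk}\,p^{-3/8}$.

In both cases, (10) completes the proof. $\square$

Two extensions follow from the same proof. First, the prior does not depend on the estimator. Choosing among $q$ local estimators using all the data, as in cross-validation, therefore multiplies the bound on the success probability by at most $q$. Second, for $\omega=0$ one may use $D=h\mathbf 1\beta^\top$ with $A$, $B$ and $C$ equal to zero. Its column sums are at most $mh$, which is at most one whenever the error threshold $\sqrt{mh}/4$ is at most $1/4$. These lower bounds thus persist when (2) is imposed on both rows and columns.

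### A.3 Proof of Theorem 5

Let $k=\lfloor m/\delta^2\rfloor$ and $\mu=k^2/p$, so that $3m\mu\le1$. Draw $a$ uniformly from $\{\pm m^{-1/2}\}^m$. Independently, let $b$ be $k^{-1/2}$ times the indicator of a uniform $k$-subset of $\{1,\dots,p\}$.

All systems in (6) lie in $\mathcal S(\omega)$, because
$$\|C\|_\infty\le2\delta\le1,\qquad\|D\|_\infty\le\delta\sqrt{k/m}\le1,\qquad\|C\|_2\le\delta\le\omega .$$
Write $\mathbb P_0$ and $\mathbb P_{a,b}$ for the laws of the data. Under each law, the pairs $(u_t,y_t)$ are independent over $t$.

*Step 1: likelihood ratios.* The sample at $t=0$ has no process noise. Its likelihood ratio $L^0_{a,b}$ satisfies
$$\mathbb E_0(L^0_{a,b})^2=\mathbb E\,e^{\delta^2(b^\top u_0)^2}=(1-2\delta^2)^{-1/2}\le\sqrt2 .$$

For $t\ge1$, the vector $\tilde y_t=y_t/\sqrt{1+\delta^2}$ is standard Gaussian under both laws. Its cross-covariance with $u_t$ is zero under $\mathbb P_0$. Under $\mathbb P_{a,b}$ it is $rab^\top$, where $r=\delta/\sqrt{1+\delta^2}\le\delta$. By Mehler's formula, the likelihood ratio of this sample is
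$$\sum_{j\ge0}r^j\psi_j(b^\top u_t)\,\psi_j(a^\top\tilde y_t),$$
where the $\psi_j$ are the orthonormal Hermite polynomials.

Expand the product of these series over $t\ge1$, and keep the terms of total degree at most $d$. Multiply the result by $L^0_{a,b}$ and call it $L_{a,b}$. The discarded terms are orthogonal to all polynomials of degree at most $d$ in the samples $t\ge1$. Conditioning on the sample $t=0$ therefore gives
$$\mathbb E_{a,b}f=\mathbb E_0[fL_{a,b}]\qquad\text{whenever }\deg f\le d. \tag{12}$$

Let $(a',b')$ be an independent copy of $(a,b)$, and put $\chi=(a^\top a')(b^\top b')$. Recall that $\mathbb E\,\psi_i(b^\top u)\psi_j(b'^\top u)$ equals $(b^\top b')^j$ if $i=j$, and zero otherwise. For $j\le d$, the number of ways to distribute $j$ among the $\bar N-1$ samples is $\binom{\bar N+j-2}j\le(2\bar N)^j/j!$. Hence
$$|\mathbb E_0L_{a,b}L_{a',b'}|\le\sqrt2\,(1+\Sigma),\qquad\Sigma=\sum_{1\le j\le d/2}\frac{(2\bar N\delta^2|\chi|)^j}{j!}. \tag{13}$$

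*Step 2: overlap moments.* The overlap $J=k\,b^\top b'$ is hypergeometric, and its $l$th factorial moment is at most $\mu^l\le\mu$ for $l\ge1$. Expand $J^j$ in falling factorials. The coefficients are nonnegative and sum to the $j$th Bell number, which is at most $j!$. Thus $\mathbb EJ^j\le\mu\,j!$ for $j\ge1$.

Khintchine's inequality gives $\mathbb E|a^\top a'|^j\le(j/m)^{j/2}$. Therefore
$$\mathbb E|\chi|^j\le\mu\,j!\left(\frac{\sqrt j}{k\sqrt m}\right)^j\qquad(j\ge1).$$
In particular, $\mathbb E|\chi|\le\mu$. Since $k\ge m/(2\delta^2)$ and $\bar N\lesssim N$, a small enough $c_1$ gives
$$\mathbb E\Sigma\le\mu\sum_{j\ge1}\left(\frac{4\bar N\delta^4\sqrt d}{m^{3/2}}\right)^j\le\mu. \tag{14}$$

*Step 3: part (b).* Let $\bar L$ be the average of $L_{a,b}$ over $(a,b)$. By (13) and (14), $\mathbb E_0\bar L^2\le\sqrt2(1+\mu)\le4$. Apply (12) and Cauchy–Schwarz to $f-\mathbb E_0f$.

*Step 4: part (a).* Let $\mathcal R^2$ be the supremum in the statement, which we may assume finite. Let $\Psi$ be the average of the matrix $ab^\top L_{a,b}$ over $(a,b)$. Since $|\chi|\le1$,
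$$\mathbb E_0\|\Psi\|_F^2\le\sqrt2\,\mathbb E\big[|\chi|(1+\Sigma)\big]\le3\mu .$$
Under the null $G=0$, so $\mathbb E_0\|\widehat G_0\|_F^2\le m\mathcal R^2$. Under each alternative, $\mathbb E_{a,b}[a^\top\widehat G_0b]\ge\delta-\mathcal R$. Averaging over $(a,b)$ and using (12), we obtain
$$\delta-\mathcal R\le\mathbb E_0\,\mathrm{tr}(\Psi^\top\widehat G_0)\le\sqrt{3m\mu}\,\mathcal R\le\mathcal R .$$
Thus $\mathcal R\ge\delta/2$. $\square$

### A.4 Proof of Corollary 1

The first block row of the Hankel matrix contains $G-\widehat G$, which gives the first inequality. With its block columns reversed, the Hankel matrix is a submatrix of the convolution operator with kernel $(\Delta_\tau)$. The norm of that operator is the stated supremum, which gives the second.

For the last claim, let $T'$ be the least integer with $\rho^{T'}\le N^{-1/2}$. Then $T'\le T$ and $T'\lesssim\log N$. For $|z|=1$,
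$$\Big\|\sum_{\tau<T'}\Delta_\tau z^\tau\Big\|_2\le\sqrt{T'}\,\|G-\widehat G\|_2 .$$
Since $\|\Delta_\tau\|_2\le2R\sqrt m\,\rho^\tau$, the remaining terms contribute $\lesssim\sqrt{m/N}$. $\square$

## B Proof of the Auxiliary Results

### B.1 Proof of Proposition 1

We use the following form of [24, Theorem 3.1].

**Theorem 6 (Krahmer, Mendelson and Rauhut).** *Let $\mathcal A$ be a set of matrices with Frobenius norms at most $r_F$ and spectral norms at most $r_2$. Let $\gamma=\gamma_2(\mathcal A,\|\cdot\|_2)$ be Talagrand's functional, and let $\xi$ be a standard Gaussian vector. For $t\ge1$, with probability at least $1-2e^{-t}$,*
$$\sup_{\Phi\in\mathcal A}\big|\|\Phi\xi\|_2^2-\|\Phi\|_F^2\big|\lesssim(\gamma+r_F)(\gamma+\sqrt t\,r_2)+t\,r_2^2 .$$

Stack all inputs into $\xi$, and define $\Phi_\theta$ by $\Phi_\theta\xi=U\theta/\sqrt N$. The map $\theta\mapsto\Phi_\theta$ is linear, and $\|\Phi_\theta\|_F=\|\theta\|_2$. Define $\Gamma$ by $(\Gamma\theta)_\tau=\rho^{-\tau/2}\theta_\tau$. Since $\|U_\tau\theta_\tau\|_2\le\|\xi\|_2\|\theta_\tau\|_2$, Cauchy–Schwarz gives
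$$\sqrt N\,\|\Phi_\theta\|_2\le\sum_\tau\|\theta_\tau\|_2\le(1-\rho)^{-1/2}\|\Gamma\theta\|_2. \tag{15}$$

Let $\eta=\sqrt{\log p/N}$ and $\mathcal A=\{\Phi_\theta:\theta\in\mathcal K,\ \|\theta\|_2\le r\}$. We may take $r_F=r$ and $r_2\lesssim N^{-1/2}$. The majorizing measure theorem [24, (2.2)] bounds the Euclidean $\gamma_2$-functional of a set by a constant times its Gaussian width. With (15) and a standard Gaussian vector $g$, it gives
$$\gamma\lesssim\frac1{\sqrt N}\,\mathbb E\sup_{\theta\in\mathcal K}g^\top\Gamma\theta=\frac1{\sqrt N}\sum_\tau\rho^{\tau/2}\,\mathbb E\max_j|g_{\tau,j}|\lesssim\eta .$$

Theorem 6 with $t=2\log p$ now bounds the deviation by $c\eta(\eta+r)$. Choose $r$ to be a large constant multiple of $\eta$, so that this is at most $r^2/2$.

If $\theta\in\mathcal K$ and $\|\theta\|_2\ge r$, then $r\theta/\|\theta\|_2\in\mathcal K$. Homogeneity gives $\|U\theta\|_2^2/N\ge\|\theta\|_2^2/2$. Otherwise $\|\theta\|_2^2<r^2\lesssim\log p/N$. $\square$

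### B.2 Proof of Proposition 2

Each estimate below holds with probability at least $1-cp^{-2}$.

*Step 1: norms.* Write $F=\sum_{\tau\ge1}\Omega_\tau M_\tau^\top$, where $M_\tau=\sigma_wCA^{\tau-1}$. The rows of $\Omega_\tau$ are the standardized disturbances at times $t-\tau$, or zero if $t<\tau$. We have
$$\sum_\tau\|M_\tau\|_2\le\omega,\qquad\sum_\tau\|M_\tau\|_F\lesssim\sqrt m .$$
Chevet's inequality gives $\mathbb E\|F\|_2\lesssim\omega\sqrt N+\sqrt m$. The triangle inequality gives $\mathbb E\|F\|_F\lesssim\sqrt{mN}$. Both norms are Lipschitz in the standardized disturbances, with constant $\sum_\tau\|M_\tau\|_2\lesssim\omega\wedge\sqrt m$. The same argument applies to $V$, with the single matrix $M=I$.

Put $\Xi=V+F$. Gaussian concentration and $\log p\le N$ give
$$\|F\|_2\lesssim\omega\sqrt N+\sqrt m,\qquad\|\Xi\|_2\lesssim\nu\sqrt N,\qquad\|\Xi\|_F\lesssim\sqrt{mN}. \tag{16}$$
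Next, $\mathbb E\|E\|_F^2\lesssim Nm\rho^{2T}\le Nm/p^4$. Also, each $U_\tau$ is a submatrix of the $\bar N\times p$ Gaussian matrix of inputs. By Markov's inequality and $\bar N\lesssim p$,
$$\|E\|_F\lesssim\sqrt{Nm}/p,\qquad\max_\tau\|U_\tau\|_2\lesssim\sqrt p. \tag{17}$$

*Step 2: feasibility.* Condition on a value of $\Xi$ satisfying (16). The matrix $Q=\Xi\Xi^\top/N^2$ satisfies
$$\mathrm{tr}\,Q\lesssim m/N,\qquad\|Q\|_F\lesssim\nu\sqrt m/N,\qquad\|Q\|_2\lesssim\nu^2/N .$$
Set $W_\tau=2\big(U_\tau^\top QU_\tau-(\mathrm{tr}\,Q)I\big)$. For a fixed unit vector $x$, the vector $U_\tau x$ is standard Gaussian. Hanson–Wright gives
$$|x^\top W_\tau x|\lesssim\sqrt t\,\|Q\|_F+t\,\|Q\|_2$$
with probability at least $1-2e^{-t}$.

Take $t=5d\log p$. Apply a union bound over the $T$ lags, the at most $p^d$ sets $S$, and a $1/4$-net of size at most $9^d$ for the unit sphere on each $S$. For large $c_0$, this yields $\|(W_\tau)_{SS}\|_2\le\Lambda$ for all $\tau$ and $S$.

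Finally, $Z_\tau(G)=(\Xi+E)^\top U_\tau/N$, and (17) gives $\|E^\top U_\tau/N\|_2^2\lesssim m/N$. Hence
$$Z_\tau(G)^\top Z_\tau(G)\preceq2U_\tau^\top QU_\tau+\frac{cm}NI\preceq W_\tau+\frac{c_0m}NI .$$

*Step 3: covariance.* Put $H=F+E$ and $m'=m+\log p\le2m\log p$. By (16) and (17), $\|H\|_2^2\lesssim\omega^2N+m$. The sample covariance bound gives
$$\|V^\top V-NI\|_2\lesssim\sqrt{Nm'}+m' .$$
The matrix $H$ is independent of $V$ and has rank at most $m$. Projecting $V$ onto the column space of $H$ therefore gives
$$\|V^\top H\|_2\lesssim\sqrt{m'}\,\|H\|_2\le m'+\|H\|_2^2 .$$
Expanding $P=V+H$, we conclude that
$$\big\|\tfrac1NP^\top P-I\big\|_2\lesssim\sqrt{m'/N}+m'/N+\omega^2\lesssim\mathcal E_1^2+\mathcal E_2^2+\omega^2.\qquad\square$$

### B.3 Proof of Lemma 1

We use Maurey's sampling argument. Assume $\|\phi\|_1=1$, and let $e_j$ be the standard basis vectors. Let $z$ be the sum of $d$ independent vectors, each equal to $\mathrm{sign}(\phi_j)e_j$ with probability $|\phi_j|$. Then
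$$\mathbb Ezz^\top=d\,\mathrm{diag}(|\phi|)+d(d-1)\phi\phi^\top .$$
The vector $z$ has at most $d$ nonzero entries, so (4) gives $z^\top W_\tau z\le\Lambda\|z\|_2^2$. Take expectations and use $|(W_\tau)_{jj}|\le\Lambda$. This gives $\phi^\top W_\tau\phi\le\Lambda\|\phi\|_2^2+2\Lambda/(d-1)$, and hence
$$\|Z_\tau(X)\phi\|_2^2\le\Big(\frac{c_0m}N+\Lambda\Big)\|\phi\|_2^2+\frac{4\Lambda}d .$$
If $d=2$, then $\Lambda\|\phi\|_2^2\le2\Lambda/d$. If $2<d\le d_*$, then $\nu^2d\log p\le m$, so $\Lambda\le2c_0m/N$. The claim follows in both cases. $\square$

### B.4 Proof of Lemma 2

Let $\bar\beta=\mathbb E[\beta\mid u,z]$. Since $\beta$ has nonnegative entries,
$$\mathbb E|f^\top\beta|\le\mathbb E\sum_j|f_j|\,\bar\beta_j\le\big(\mathbb E\|\bar\beta\|_2^2\big)^{1/2}.$$

Fix $j$. By Jensen's inequality, revealing the other coordinates of $\beta$ can only increase the second moment of the posterior mean of $\beta_j$. Given those coordinates, let $L$ be the likelihood ratio of $\beta_j=1$ to $\beta_j=0$, and let $\mathbb E_0$ denote expectation under the latter. Then
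$$\mathbb E_0L^2=\mathbb E\exp\Big(\frac{h^2}{\sigma^2}\sum_tu_{t,j}^2\Big)=\Big(1-\frac{2h^2}{\sigma^2}\Big)^{-\bar N/2}\le e^{2\bar Nh^2/\sigma^2}\le p^{1/4}.$$
With $\pi=k/p\le1/2$, the posterior mean of $\beta_j$ is $\pi L/(1-\pi+\pi L)$. Its second moment is
$$\mathbb E_0\frac{\pi^2L^2}{1-\pi+\pi L}\le2\pi^2p^{1/4}.$$
Summing over $j$ gives $\mathbb E\|\bar\beta\|_2^2\le2k^2p^{-3/4}$. $\square$
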